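# SHARP DEPENDENCE ON THE NUMBER OF PROJECTIONS IN A HIGH-DIMENSIONAL KERNEL INDEPENDENCE TEST

Claude

*Autonomous unpublished manuscript*

*Abstract:* The projection-based kernel test of Chen and Xu averages a one-dimensional statistic, computed from $n$ observations in $\mathbb R^p\times\mathbb R^q$, over $k$ random pairs of directions. Their main theorem bounds its Wasserstein distance from the normal law under independence. We show that, even for Gaussian data, this bound tends to zero only if both $n$ and $k$ are of larger order than $pq$, and we remove this restriction. Under the original assumptions, the projection term can be freed of $n$ and squared. With the exact variance as normalizer, the condition that made this term small is not needed. For smooth kernels and data satisfying a Poincaré inequality, the error is $O\{(k\wedge pq)^{-1/2}+n^{-1/2}\}$, and the first term is optimal. When $k$ is moderate relative to the dimensions, the error has exact order $k^{-1/2}$ for every $n\ge4$. We also obtain Kolmogorov bounds for the studentized test with estimated bandwidths, including the median heuristic.

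*Key words and phrases:* Berry–Esseen bound, high-dimension, independence test, median heuristic, random projections, U-statistics.

## 1. Introduction

Averaging over random directions is a common way to carry a one-dimensional independence test to high-dimensional data. Let $z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^q$. We study the calibration of such a test under

$$\mathrm H_0:\ P_{XY}=P_XP_Y. \tag{1.1}$$

Much is known about statistics without projections, such as distance correlation and the HSIC of Gretton et al. (2007). Székely and Rizzo (2013) and Zhu et al. (2020) found their high-dimensional limits. For Gaussian data, Gao et al. (2021) obtained the null rate $(pq)^{-1/5}+n^{-1/5}$, and Han and Shen (2021) obtained the rate $(n\wedge p\wedge q)^{-1/6}$ under alternatives as well. General bounds for degenerate U-statistics were given by Döbler and Peccati (2017) and Döbler (2023). Liu, Shao and Shi (2025) allowed a remainder term and applied their bound to distance correlation. See Liu et al. (2026) for fixed kernels and non-normal limits.

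Random projections and random features were used for independence testing by Huang and Huo (2017) and Zhang et al. (2018). Chen and Xu (henceforth CX) introduced the Kernel Projection Independence Criterion (KPIC), and their Theorem 1 gives a normal approximation bound in which $n$, $k$, $p$ and $q$ may all vary. That theorem treats the randomness of the projections as a remainder. In high dimensions, however, this randomness can carry almost all of the variance. The general results above apply conditionally on the projections, but they then give a random bound, and they require $n\to\infty$.

Our contributions are as follows.

- We prove a bound in the Wasserstein and Kolmogorov distances that implies Theorem 1 of CX and dispenses with their Condition (A1). It yields a necessary and sufficient condition for normality.
- We prove a second bound that contains no power of $n$. It gives a central limit theorem at any fixed sample size.
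- We treat the studentized statistic with data-dependent bandwidths, a case left open in Section 5 of CX.
- We evaluate the bounds under a Poincaré inequality and prove lower bounds that match in $k$ and $pq$.

Section 2 reviews KPIC, and Section 3 computes the variance of the statistic. Section 4 states the general bounds and Section 5 the explicit rates. All proofs are in the Supplementary Materials at the end.

**Notation.** Throughout, $\mathrm H_0$ holds, $n\ge4$, $k\ge1$, $N=n(n-1)/2$ and $Z\sim N(0,1)$. We write $d_{\mathcal W}$ and $d_{\mathcal K}$ for the Wasserstein and Kolmogorov distances, and $d=d_{\mathcal W}+d_{\mathcal K}$. A kernel $J$ is identified with its integral operator. Thus $J\circ J'$ is the operator product, $\|J\|_{\rm op}$ is the operator norm, and $\operatorname{tr}J^j$ is the sum of the $j$th powers of the eigenvalues. The $L^r$ norm of $J(z_1,z_2)$ is $\|J\|_r$, so $\|J\|_2$ is the Hilbert–Schmidt norm. Constants $c$, $C$ and those implicit in $\lesssim$ and $\asymp$ are absolute, except in Sections 5 and S5.

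## 2. Overview of KPIC

Let $K(x,x')=f\{(x-x')/\gamma_X\}$ and $L(y,y')=g\{(y-y')/\gamma_Y\}$, where $f$ and $g$ are continuous, even and positive definite on $\mathbb R$. The coordinates of the projection $\alpha\in\mathbb R^p$ are independent, each standard normal with probability $\gamma_1$ and zero otherwise. The projection $\beta\in\mathbb R^q$ is independent of $\alpha$ and is defined likewise with $\gamma_2$.

Let $d_K^\alpha(x,x')$ be $K(\alpha^\top x,\alpha^\top x')$ double-centered with respect to $P_X$, and define $d_L^\beta$ similarly. Their means over the projections are $U=E_\alpha d_K^\alpha$ and $V=E_\beta d_L^\beta$. Put

$$D(z,z')=d_K^\alpha(x,x')d_L^\beta(y,y'),\qquad H(z,z')=U(x,x')V(y,y').$$

Both kernels are positive semidefinite. We use the quantities

$$\sigma_1=\|H\|_2,\quad \rho=(\operatorname{tr}H^4)^{1/2},\quad \tau^2=E\|D\|_2^2,\quad b^4=E\Big(\big[E\{D(z_1,z_1)^2\mid\alpha,\beta\}\big]^2\Big),$$

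and assume $\sigma_1>0$. The ratio $\kappa=b^2/\tau^2\ge1$ involves only one-dimensional projections of the data. In the notation of CX, $\rho^2=E(g_Kg_L)$.

Take independent copies $(\alpha_s,\beta_s)$, $s\le k$, independent of the data. Let $(A_{ijs})$ and $(B_{ijs})$ be the U-centered versions of the matrices $K(\alpha_s^\top X_i,\alpha_s^\top X_j)$ and $L(\beta_s^\top Y_i,\beta_s^\top Y_j)$, with the diagonals first set to zero as usual. By the identity of Huo and Székely (2016), the statistic of CX is

$$U_{n,k}=\frac1{n(n-3)k}\sum_{i\ne j}\sum_{s=1}^kA_{ijs}B_{ijs}.$$

Their Theorem 1 states that

$$d_{\mathcal W}\Big(\frac{N^{1/2}U_{n,k}}{\sigma_1},Z\Big)\lesssim n^{-1/2}+\frac{\rho+n^{-1/2}\|H\|_4^2}{\sigma_1^2}+\Big(\frac1n+\frac1k\Big)^{1/2}\frac{\tau}{\sigma_1}. \tag{2.1}$$

Their Condition (A1) says that the last term tends to zero. Their Conditions (A2) and (A3) are $\rho=o(\sigma_1^2)$ and $\|H\|_4^4=o(n\sigma_1^4)$.

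## 3. The Test Statistic and Its Variance

Define

$$T_{n,k}=\{n(n-3)/2\}^{1/2}U_{n,k},\qquad s_k^2=\sigma_1^2+(\tau^2-\sigma_1^2)/k .$$

Note that $s_k^2\ge\sigma_1^2\vee(\tau^2/k)$. The test of CX rejects for large values of

$$\widehat T_{n,k}=\frac{N^{1/2}U_{n,k}}{\hat\sigma_1},\qquad \hat\sigma_1^2=\frac1{n(n-3)}\sum_{i\ne j}\Big(\frac1k\sum_sA_{ijs}B_{ijs}\Big)^2,$$

where $0/0=0$.

**Proposition 1.** *We have $ET_{n,k}^2=s_k^2$ and $E\hat\sigma_1^2=s_k^2(n-3)/(n-1)$.*

Thus $\hat\sigma_1^2$ estimates $s_k^2$ rather than $\sigma_1^2$. This is why the test can remain valid when (A1) fails.

## 4. Asymptotic Properties

The results of this section hold for any distributions of $\alpha$ and $\beta$.

### 4.1 The null distribution

**Theorem 1.** *We have $d(T_{n,k}/s_k,Z)\le C\delta$, where*

$$\delta=\frac1{s_k^2}\Big[\rho+\frac{\|H\|_4^2}{\sqrt n}+\frac1k\min\Big\{\tau^2,\frac{b^2}{\sqrt{k\wedge n}}\Big\}\Big].$$

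*With $\tau^2$ in place of the minimum, the bound holds for all symmetric kernels $K$ and $L$ with $\tau<\infty$, positive definite or not.*

In particular,

$$\delta\le\delta^*:=s_k^{-2}\big(\rho+n^{-1/2}\|H\|_4^2\big)+\kappa(k\wedge n)^{-1/2},$$

and $\delta^*$ does not involve the ratio $\tau/\sigma_1$. For the normalization in (2.1), we obtain the following.

**Corollary 1.** *Let $\lambda=\tau/(k^{1/2}\sigma_1)$ and $r=\{(n-1)/(n-3)\}^{1/2}s_k/\sigma_1$. Under the assumptions of Theorem 1 of CX,*

$$d_{\mathcal W}\Big(\frac{N^{1/2}U_{n,k}}{\sigma_1},Z\Big)\lesssim\frac{\rho+n^{-1/2}\|H\|_4^2}{\sigma_1^2}+\min(\lambda,\lambda^2). \tag{4.1}$$

*The left side equals $(2/\pi)^{1/2}(r-1)+O(r\delta)$.*

Inequality (4.1) implies (2.1). The second statement shows that, when $\delta$ is small, the remaining error comes from using the wrong variance.

**Corollary 2.** *Suppose that $\|H\|_4^4=o(ns_k^4)$ and $\kappa^2=o(k\wedge n)$. Then $T_{n,k}/s_k$ is asymptotically standard normal if and only if $\|H\|_{\rm op}=o(s_k)$.*

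When the projections dominate the variance, a large sample is unnecessary. Write $T_{n,k}=k^{-1}\sum_st_s$, where $t_s$ is the statistic based on the single pair $(\alpha_s,\beta_s)$, and let $\zeta=\operatorname{cov}(t_1^2,t_2^2)/\tau^4$.

**Theorem 2.** *For every $n\ge4$,*

$$d(T_{n,k}/s_k,Z)\le C\big(\kappa k^{-1/2}+\zeta+k\sigma_1^2/\tau^2\big).$$

### 4.2 Studentization and estimated bandwidths

Let $\hat\gamma_X$ and $\hat\gamma_Y$ be any positive random bandwidths, shared by the $k$ projections as in CX. Let $\widetilde T_{n,k}$ be $\widehat T_{n,k}$ computed with them. Write $D_s$ for $D$ at $(\alpha_s,\beta_s)$, and $H_k=k^{-1}\sum_sD_s$. Let $H_k^{ij}(u,v)$ be $H_k$ with $f(x)$ and $g(y)$ replaced by $\partial_u^if(ux)$ and $\partial_v^jg(vy)$. We use the following condition.

(B) The functions $f$ and $g$ are twice continuously differentiable away from zero, and $E\|H_k^{ij}(u,v)\|_2^2\le A^2s_k^2$ for $0\le i,j\le2$ and $u,v\in[1/2,2]$.

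**Theorem 3.**

(i) *We have $d_{\mathcal K}(\widehat T_{n,k},Z)\le C\delta^*$.*

(ii) *Under (B), for $0<\epsilon\le1/2$,*

$$d_{\mathcal K}(\widetilde T_{n,k},Z)\le C\{\delta^*+(A\epsilon)^{2/3}\}+P\big(|\gamma_X/\hat\gamma_X-1|\vee|\gamma_Y/\hat\gamma_Y-1|>\epsilon\big).$$

(iii) *For the Laplacian kernel $f(x)=g(x)=e^{-|x|}$, Condition (B) holds with an absolute constant $A$, whatever the laws of $X$ and $Y$.*

**Remark 1.** These bounds control the size error uniformly in the nominal level. For the Laplacian kernel, any ratio-consistent bandwidths give an asymptotically exact test whenever $\delta^*\to0$.

## 5. Explicit Rates

In this section, constants depend only on $f$, $g$ and the number $C_0$ in the following conditions.

(C1) For all smooth $\varphi$, $\operatorname{var}\varphi(X)\le C_0E\|\nabla\varphi(X)\|^2$. Moreover, $E\|X-EX\|^2\ge p/C_0$. The same holds for $Y$, with $q$ in place of $p$.

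(C2) The functions $f$ and $g$ are non-constant and twice continuously differentiable. Moreover, $1\le\gamma_1p\le C_0\gamma_X^2$ and $1\le\gamma_2q\le C_0\gamma_Y^2$.

Condition (C1) covers Gaussian vectors with covariance eigenvalues bounded above and below, and it does not require independent coordinates. Condition (C2) covers the cosine, Gaussian and rational quadratic kernels, but not the Laplacian kernel. It allows both $\gamma_X^2\asymp p$ and $\gamma_X^2\asymp\gamma_1p$.

**Theorem 4.** *Assume (C1) and (C2), and let $m=k\wedge pq$.*

(i) *We have $\kappa\asymp1$ and $\tau^2/\sigma_1^2\asymp pq$. Hence the last term of (2.1) has exact order $\{pq/(k\wedge n)\}^{1/2}$.*

(ii) *We have*

$$d(T_{n,k}/s_k,Z)+d_{\mathcal K}(\widehat T_{n,k},Z)\le C(m^{-1/2}+n^{-1/2}),$$

$$d_{\mathcal W}(T_{n,k}/s_k,Z)\ge cm^{-1/2}-Cn^{-1/2}.$$

(iii) *For every $n\ge4$,*

$$d(T_{n,k}/s_k,Z)\le C\{k^{-1/2}+p^{-1}+q^{-1}+k/(pq)\}.$$

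*If $C\le k\le c\min\{(pq)^{2/3},p^2,q^2\}$, then $d_{\mathcal W}(T_{n,k}/s_k,Z)\asymp k^{-1/2}$, uniformly in $n\ge4$.*

(iv) *Suppose that $f$ and $g$ have four continuous derivatives and $p\wedge q\ge C$. Let $\hat\gamma_X$ and $\hat\gamma_Y$ be the medians of $\|X_i-X_j\|$ and $\|Y_i-Y_j\|$ over $i<j$. Then*

$$d_{\mathcal K}(\widetilde T_{n,k},Z)\le C\big\{m^{-1/2}+n^{-1/2}+(n^{-1}\log n)^{1/6}(p\wedge q)^{-1/3}\big\}.$$

**Remark 2.** The test is therefore valid whenever $n$, $k$ and $pq$ diverge, at any relative speeds. For $n=k=p=q$, the bound (2.1) grows like $n^{1/2}$, whereas (ii) gives $n^{-1/2}$. Combining (i), (ii) and Corollary 1, with $k/(pq)$ a large constant and $n,pq\to\infty$, shows that the power $\lambda^2$ in (4.1) cannot be raised. We do not claim that the terms involving $n$ in (ii) and (iv) are optimal.

**Remark 3.** By (i), Condition (A1) is equivalent to $pq=o(k\wedge n)$ at every sparsity level allowed by (C2). This disagrees with the sufficient condition in Remark 3 of CX. For standard Gaussian data with $n=k=p=q$ and $\gamma_1=\gamma_2=p^{-3/4}$, that condition holds but (A1) fails.

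## Supplementary Materials

### S1. Representation and proof of Proposition 1

For a function $F$ of the sample, let $F^{(i)}$ be its value when $z_i$ is replaced by an independent copy $z_i'$, and put $\Delta_iF=F-F^{(i)}$. Expectation over the copies is denoted by $E'$.

Index $\mathbb R^N$ by the pairs $e=\{i,j\}$. U-centering is the orthogonal projection $\Pi$ onto the arrays with zero row sums, and it has rank $N-n$. The entry $\Pi_{ee'}$ equals

$$\frac{n-3}{n-1},\qquad-\frac{n-3}{(n-1)(n-2)},\qquad\frac2{(n-1)(n-2)}$$

when $|e\cap e'|=2,1,0$, respectively.

Let $\mathcal J$ be the class of square-integrable kernels $J(x,x';y,y')$ that are symmetric in $(x,x')$, symmetric in $(y,y')$, and centered in each of the four arguments. It contains $D$, $H$ and $H_k$. For $J\in\mathcal J$, put $J_{ee'}=J(X_e;Y_{e'})$ and

$$T(J)=(N-n)^{-1/2}\sum_{e,e'}\Pi_{ee'}J_{ee'},\qquad W(J)=N^{-1/2}\sum_eJ_{ee},$$

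$$\hat J_e=\sum_{e_1,e_2}\Pi_{ee_1}\Pi_{ee_2}J_{e_1e_2},\qquad\hat\sigma(J)^2=N^{-1}\sum_e\hat J_e^2 .$$

Since $\Pi$ annihilates arrays of the form $(c_i+c_j)$, we have $T_{n,k}=T(H_k)$ and $\widehat T_{n,k}=T(H_k)/\hat\sigma(H_k)$.

**Lemma 1.** *For $J\in\mathcal J$, $r\in\{2,4\}$ and any real array $(c_{ee'})$,*

$$\Big\|\sum c_{ee'}J_{ee'}\Big\|_r\le C\|c\|_F\|J\|_r,$$

*with equality and $C=1$ when $r=2$. Moreover,*

$$\|T-W\|_r\lesssim\frac{\|J\|_r}{\sqrt n},\qquad\sum_i\|\Delta_i(T-W)\|_2^2\lesssim\frac{\|J\|_2^2}n,\qquad\|\Delta_i\hat\sigma^2\|_2\lesssim\frac{\|J\|_4^2}n. \tag{S.1}$$

*Proof.* The $J_{ee'}$ are orthogonal, which settles $r=2$. Martingale differences satisfy $\|\sum\xi_i\|_4^2\lesssim\sum\|\xi_i\|_4^2$, by the Burkholder and Minkowski inequalities. Apply this successively to the larger index of $e$, its smaller index, and the two indices of $e'$. This settles $r=4$.

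The coefficient array of $T-W$ has squared norm $2-2(1-n/N)^{1/2}\le4/(n-1)$, and each $J_{ee'}$ involves at most four observations. This gives the first two bounds in (S.1).

Finally, $\|\hat J_e\|_4\lesssim\|J\|_4$. If $i\notin e$, then $\sum_{e_1\ni i}\Pi_{ee_1}^2\lesssim n^{-2}$, so $\|\Delta_i\hat J_e\|_4\lesssim\|J\|_4/n$. Only $n-1$ pairs contain $i$, and the last bound follows from Hölder's inequality. ∎

Conditionally on the projections, Lemma 1 with $J=H_k$ gives $ET^2=\|H_k\|_2^2$ and $E\hat J_e^2=\Pi_{ee}^2\|H_k\|_2^2$. Since $E\|H_k\|_2^2=s_k^2$ and $\hat\sigma_1^2=(N-n)^{-1}\sum_e\hat J_e^2$, Proposition 1 follows.

### S2. Normal approximation for a perturbed kernel

We use the exchangeable-pair method of Döbler and Peccati (2017). For the Kolmogorov distance we follow Shao and Zhang (2019); see also Döbler (2023) and Liu, Shao and Shi (2025). The additional fact needed here is that an $L^2$ perturbation of the kernel costs only the square of its norm.

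For symmetric kernels $G(z,z')$ and $J(z,z')$ that are centered in $z$, define $W$ as above and put

$$\Gamma(G,J)=\tfrac14\sum_iE'\{\Delta_iW(G)\,\Delta_iW(J)\}.$$

Then $E\Gamma(G,J)=\langle G,J\rangle$, and $\|\Delta_iW(G)\|_r\lesssim n^{-1/2}\|G\|_r$ for $r=2,4$. Since $\sum_iE'\Delta_iW(G)=2W(G)$, exchangeability gives

$$E\{W(G)F\}=\tfrac14\sum_iE\{\Delta_iW(G)\,\Delta_iF\}. \tag{S.2}$$

**Lemma 2.** *For $(r,t)=(4,2)$ or $(2,4/3)$,*

$$\big\|\Gamma(G,J)-\langle G,J\rangle-2^{-1/2}W(G\circ J+J\circ G)\big\|_t\lesssim n^{1/t-1}\|G\|_r\|J\|_4 .$$

*Proof.* Write $G_{ij}=G(z_i,z_j)$ and $Q=G\circ J$. Direct expansion gives

$$4N\Gamma=\sum_{i\ne j}(G_{ij}J_{ij}+Q_{jj})+\sum_{i,j,l\ \rm distinct}(G_{ij}J_{il}-Q_{jl})+2(n-2)\sum_{j\ne l}Q_{jl}.$$

We use the von Bahr–Esseen inequality $E|\sum\xi_i|^t\le2\sum E|\xi_i|^t$, valid for independent centered variables and $1\le t\le2$. Note that $1/t=1/r+1/4$.

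The first sum, divided by $4N$, is a U-statistic with mean $\langle G,J\rangle$. Its kernel has $L^t$ norm at most $\|G\|_r\|J\|_4$. It is an average of means of $\lfloor n/2\rfloor$ independent terms, so its deviation has the required order.

For the second sum, assign the indices independently and uniformly to three classes $I_1,I_2,I_3$. The sum equals 27 times the average, over assignments, of

$$\sum_{i\in I_1}\Big\{S(z_i)S'(z_i)-\int SS'\,dP_{XY}\Big\},\qquad S=\sum_{j\in I_2}G(\cdot,z_j),\quad S'=\sum_{l\in I_3}J(\cdot,z_l).$$

Given the observations outside $I_1$, the terms are independent and centered. The $L^t$ norm is therefore $\lesssim n^{1/t}\cdot n\|G\|_r\|J\|_4$.

The third sum contributes $(n-2)(4N)^{-1/2}W(G\circ J+J\circ G)$ to $\Gamma$, and the coefficient is $2^{-1/2}+O(1/n)$. ∎

**Lemma 3.** *Let $J=J_0+J_1$, with $J_0,J_1\in\mathcal J$ and $\|J\|_2=1$, and put*

$$\eta=\|J_0\circ J_0\|_2+n^{-1/2}\|J_0\|_4^2+\|J_1\|_2^2 .$$

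*Then $d\{T(J),Z\}\lesssim\eta\wedge1$. If $J_1=0$, then also $d_{\mathcal K}(T/\hat\sigma,Z)+P(\hat\sigma<1/2)\lesssim\eta\wedge1$.*

*Proof.* We may assume $\eta\le1$, so that $\|J_0\|_2\le2$. Since $\|J_0\|_2+\|J_1\|_2\ge1$, we have $\eta\ge n^{-1/2}/4$. Put $B=\|J_0\|_4$, $\epsilon=\|J_1\|_2$, $W=W(J)$ and $\Gamma=\Gamma(J,J)$. Write $w_i=\Delta_iW=w_{i0}+w_{i1}$, according to the decomposition of $J$.

*Step 1: the conditional variance.* Lemma 2 bounds the $L^1$ deviation of $\Gamma(J_0,J_0)$ by $C\eta$. It bounds that of $\Gamma(J_1,J_0)$ by $C\epsilon(\|J_0\|_{\rm op}+n^{-1/4}B)$, which is $\lesssim\eta$ because $\|J_0\|_{\rm op}^2\le\|J_0\circ J_0\|_2$. Also, $\Gamma(J_1,J_1)$ is nonnegative with mean $\epsilon^2$. Hence $E|\Gamma-1|\lesssim\eta$.

*Step 2: the Wasserstein distance.* The Stein solution for a 1-Lipschitz test function has bounded first and second derivatives (Chen, Goldstein and Shao (2011), Chapter 2). By (S.2),

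$$d_{\mathcal W}(W,Z)\lesssim E|\Gamma-1|+\sum_iE\{w_i^2(1\wedge|w_i|)\}\lesssim\eta+\sum_i(E|w_{i0}|^3+Ew_{i1}^2)\lesssim\eta,$$

where we used $E|w_{i0}|^3\le\|w_{i0}\|_2\|w_{i0}\|_4^2$. By (S.1), the same bound holds for $T$.

*Step 3: the Kolmogorov distance.* We claim that for any $F=W+R\in L^2$,

$$d_{\mathcal K}(F,Z)\lesssim\eta+E|R|+\sum_iE|w_i\Delta_iR| . \tag{S.3}$$

Let $\varphi$ be the Stein solution for $1_{(-\infty,x]}$. The functions $\varphi$, $\varphi'$ and $y\varphi(y)$ are bounded by one, and the last is increasing (ibid., Lemma 2.3). Thus $\chi(y)=y\varphi(y)-1\{y\le x\}$ is bounded and increasing, and

$$|\Delta_i\varphi(F)-\varphi'(F)\Delta_iF|\le\Delta_iF\,\Delta_i\chi(F).$$

By exchangeability, $E\{|w_i|\Delta_iF\,\Delta_i\chi(F)\}=2E\{|w_i|\Delta_iF\,\chi(F)\}$. Apply (S.2) to $\varphi(F)$ and substitute $\Delta_iF=w_i+\Delta_iR$. This gives (S.3) with the additional term $E|\sum_iE'(w_i|w_i|)|$, which we now show is $\lesssim\eta$.

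Let $\ell=\eta^{1/2}$ and $\phi(x)=x(|x|\wedge\ell)$. We have

$$\big|w_i|w_i|-\phi(w_i)\big|\le w_i^21\{|w_i|>\ell\}\le4w_{i1}^2+16w_{i0}^4/\ell^2 .$$

Replacing $w_i|w_i|$ by $\phi(w_i)$ therefore costs $C\{\epsilon^2+B^4/(n\eta)\}\lesssim\eta$.

Put $F_i=E'\phi(w_i)$, and let $E_i$ integrate out $z_i$. Since $\phi$ is odd, $E_iF_i=0$. Hence $E(F_iF_j)=E\{(F_i-E_jF_i)(F_j-E_iF_j)\}$ for $i\ne j$. The only part of $w_1$ that depends on $z_2$ is $\xi=N^{-1/2}\{J(z_1,z_2)-J(z_1',z_2)\}$. It follows that

$$E\Big(\sum_iF_i\Big)^2\le nE\{w_1^2(|w_1|\wedge\ell)^2\}+4n^2E\big[\xi^2\{(|w_1|+|\xi|)\wedge\ell\}^2\big].$$

For nonnegative variables with $u\le u_0+u_1$ and $v\le v_0+v_1$,

$$E\{u^2(v\wedge\ell)^2\}\lesssim\ell^2\|u_1\|_2^2+\|u_0\|_4^2\big(\|v_0\|_4^2+\ell\|v_1\|_2\big).$$

Splitting $w_1$ and $\xi$ according to $J_0+J_1$, we obtain

$$E\Big(\sum_iF_i\Big)^2\lesssim\ell^2\epsilon^2+B^4/n+\ell\epsilon B^2/\sqrt n\lesssim\eta^2 .$$

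This proves (S.3). Now take $F=T$, and use (S.1) and $\sum_iEw_i^2=4$.

*Step 4: studentization.* Let $J_1=0$. Since $E\hat\sigma^2=1+O(1/n)$, the Efron–Stein inequality and (S.1) give $\|\hat\sigma^2-1\|_2\lesssim\eta$. Hence $P(\hat\sigma<1/2)\lesssim\eta$, and it suffices to treat $F=T\psi$ with $\psi=(\hat\sigma\vee\frac12)^{-1}$. As $\psi$ is a Lipschitz function of $\hat\sigma^2$,

$$|\psi-1|\le1,\qquad\|\psi-1\|_2\lesssim\eta,\qquad\sum_i\|\Delta_i\psi\|_2^2\lesssim\eta^2 .$$

Applying (S.2) to $W^3$ gives $EW^4\le3E(\Gamma W^2)$, and so

$$EW^4\le9E\Gamma^2. \tag{S.4}$$

By Lemma 2 and (S.1), $\|\Gamma\|_2+\|T\|_4\lesssim1$.

The new part of the remainder in (S.3) is $R_1=T(\psi-1)$, and $E|R_1|\lesssim\eta$. Since $\Delta_iR_1=(\psi-1)\Delta_iT+T^{(i)}\Delta_i\psi$, exchangeability and the Cauchy–Schwarz inequality give

$$\sum_iE|w_i\Delta_iR_1|\lesssim E(\Gamma|\psi-1|)+n^{-1/2}+\{E(\Gamma T^2)\}^{1/2}\Big(\sum_i\|\Delta_i\psi\|_2^2\Big)^{1/2}\lesssim\eta .$$

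This completes the proof. ∎

### S3. Proofs for Section 4.1

**Lemma 4.** *Let $(a,u)$ be independent of $Z$, with $u\ge0$, $Ea=0$ and $E(a^2+u^2)=1$. Then*

$$d(a+uZ,Z)\lesssim E\{a^2+(u-1)^2\}\le2(Ea^2+\operatorname{var}u).$$

*Proof.* Let $\varphi$ be 1-Lipschitz or the indicator of a half-line. On $u\ge1/2$, the function $(a,u)\mapsto E\varphi(a+uZ)$ has first and second derivatives bounded by an absolute constant. Its first-order Taylor remainder at $(0,1)$ is therefore $\lesssim a^2+(u-1)^2$ there. For $u<1/2$ the remainder is $\lesssim1+|a|$, which obeys the same bound. Finally, $Ea=0$ and

$$E\{a^2+(u-1)^2\}=2(1-Eu)\le2\{1-(Eu)^2\}=2(Ea^2+\operatorname{var}u).$$

The first equality also controls the linear term. ∎

**Lemma 5.** *Let $\sigma_*=\|H_k\|_2$, $\Lambda=b^2k^{-3/2}$ and $\theta=(\rho+\Lambda)/s_k^2$. Then*

$$E\|H_k\|_4^4\lesssim\|H\|_4^4+b^4/k^2,\qquad E\operatorname{tr}H_k^4\lesssim\rho^2+\Lambda^2,\qquad\operatorname{var}(\sigma_*^2)\lesssim s_k^4(\theta^{4/3}+\theta^2).$$

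*Proof.* Positive semidefiniteness gives $E\|D\|_4^4\le b^4$ and $E(\operatorname{tr}D)^4\le b^4$. The first claim is the fourth-moment bound for a sample mean, applied pointwise.

The second is a case of the noncommutative Rosenthal inequality (see Mackey et al. (2014)), and we include a proof. Let $P$ and $Q$ be positive operators, with eigenvalues $x_i$, $y_j$ and orthonormal eigenbases $u_i$, $v_j$. Expanding the product and using $\operatorname{tr}PQPQ\le\operatorname{tr}P^2Q^2$, we get

$$\operatorname{tr}P(P+Q)^3\le\sum_{i,j}\langle u_i,v_j\rangle^2x_i(x_i+y_j)^3\le4\operatorname{tr}P^4+4\operatorname{tr}PQ^3 .$$

Take $P=D_s/k$ and $Q=H_k-P$, which are independent, and sum over $s$. By Hölder's inequality for traces, $x=E\operatorname{tr}H_k^4$ satisfies $x\le4\Lambda^2+4\rho^{1/2}x^{3/4}$. This proves the second claim.

Since $\sigma_*^2=k^{-2}\sum_{s,t}\langle D_s,D_t\rangle$, the variance formula for U-statistics gives

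$$\operatorname{var}(\sigma_*^2)\lesssim k^{-1}E\langle D_1,H\rangle^2+k^{-2}E\langle D_1,D_2\rangle^2+\Lambda^2 .$$

Both inner products are nonnegative with mean $\sigma_1^2$. Their fourth moments are at most $\|H\|_{\rm op}^4b^4\le\rho^2b^4$ and $b^8$, respectively. Using $E\xi^2\le(E\xi)^{2/3}(E\xi^4)^{1/3}$ for $\xi\ge0$, we bound the right side by $\sigma_1^{4/3}\{(\rho\Lambda)^{2/3}+\Lambda^{4/3}\}+\Lambda^2$. ∎

**Proof of Theorem 1.** Put $u=\sigma_*/s_k$, so that $Eu^2=1$. We have $\operatorname{var}\sigma_*\le E\|H_k-H\|_2^2\le\tau^2/k$. Lemma 5 also gives $\operatorname{var}u\le1\wedge\operatorname{var}(u^2)\lesssim\theta$. By Lemma 4,

$$d(uZ,Z)+P(u<1/2)\lesssim E(u-1)^2\lesssim\delta. \tag{S.5}$$

Condition on the projections and apply Lemma 3 to $J=H_k/\sigma_*$. The conditional distance between $T_{n,k}/s_k$ and $uZ$ is

$$\lesssim(1+u)(\eta\wedge1)\lesssim u^2\eta+1\{u<1/2\},$$

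and it is zero if $\sigma_*=0$. With $J_0=H/\sigma_*$,

$$s_k^2E(u^2\eta)\le\rho+n^{-1/2}\|H\|_4^2+\tau^2/k .$$

With $J_0=J$, Lemma 5 gives

$$s_k^2E(u^2\eta)\lesssim\rho+\Lambda+n^{-1/2}(\|H\|_4^2+b^2/k). \tag{S.6}$$

Take the better choice and combine it with (S.5). The bound with $\tau^2$ uses neither Lemma 5 nor positivity. ∎

**Proof of Corollary 1.** We have $N^{1/2}U_{n,k}/\sigma_1=rT_{n,k}/s_k$ and $d_{\mathcal W}(rZ,Z)=(2/\pi)^{1/2}(r-1)$. The second claim follows from the triangle inequality. If $\lambda\le1$, then $r-1\lesssim\lambda^2+1/n$, and (4.1) follows because $\|H\|_4\ge\sigma_1$. If $\lambda>1$, the distance is at most $r+1\lesssim\lambda$. ∎

**Proof of Corollary 2.** Sufficiency follows from $\rho\le\|H\|_{\rm op}\sigma_1$.

Conversely, suppose that $T_{n,k}/s_k$ is asymptotically standard normal. Since $n\to\infty$, so is $W(H_k)/s_k$, by (S.1). Its fourth moment is bounded, by (S.4) and Lemmas 2 and 5. Hence its third moment tends to zero. For a fixed kernel $J$,

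$$EW(J)^3=N^{-3/2}\{N\,EJ(z_1,z_2)^3+n(n-1)(n-2)\operatorname{tr}J^3\}.$$

If $J$ is positive semidefinite, the first term is nonnegative by the Schur product theorem. Therefore $EW(H_k)^3\gtrsim E\|H_k\|_{\rm op}^3\ge\|H\|_{\rm op}^3$. ∎

**Proof of Theorem 2.** Rescale so that $\tau=1$. We may assume $k\sigma_1^2\le1$, and then $1\le ks_k^2\le2$. Let $E^*$ denote expectation given the data. Under $E^*$ the $t_s$ are i.i.d., with mean $\bar t=T(H)$ and variance $v^2=E^*t_1^2-\bar t^2$. Since $E\bar t^2=\sigma_1^2$, $Et_1^2=1$ and $\operatorname{var}(E^*t_1^2)=\zeta$, we have $E(v-1)^2\le2\sigma_1^2+2\zeta$.

Put $a=\bar t/s_k$ and $u=v/(k^{1/2}s_k)\le v$. Lemma 4 gives

$$d(a+uZ,Z)\lesssim E\{a^2+(u-1)^2\}\lesssim k\sigma_1^2+\zeta. \tag{S.7}$$

On $\{v\ge1/2\}$, apply the classical Berry–Esseen bounds in the two distances. The conditional distance between $T_{n,k}/s_k$ and $a+uZ$ is

$$\lesssim\frac{(1+u)E^*|t_1-\bar t|^3}{v^3\sqrt k}\lesssim\Big\{\frac{E^*(t_1-\bar t)^4}k\Big\}^{1/2}.$$

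By Lemma 1, the last expression has expectation $\lesssim\kappa k^{-1/2}$. On $\{v<1/2\}$ the conditional distance is bounded, and this event has probability $\lesssim\sigma_1^2+\zeta$. ∎

### S4. Proof of Theorem 3

(i) Apply the second part of Lemma 3 conditionally, and average using (S.5) and (S.6). This also gives $P\{\hat\sigma(H_k)<s_k/4\}\lesssim\delta^*$.

(ii) Let $G(u,v)$ be the vector $\big(T(J),(N^{-1/2}\hat J_e)_e\big)$ for $J=H_k^{00}(u,v)$. It is linear in $J$ and is unaffected by population centering. Hence $\partial_u^i\partial_v^jG$ is the same vector for $H_k^{ij}(u,v)$. By Lemma 1 and (B), its mean squared norm is $\lesssim A^2s_k^2$.

On $[1/2,2]$ we have $\sup\|\phi\|^2\lesssim\int(\|\phi\|^2+\|\phi'\|^2)$. Applying this in both variables to $\nabla G$ shows that $M=s_k^{-1}\sup\|\nabla G\|$ satisfies $EM^2\lesssim A^2$.

Put $x=(A\epsilon)^{2/3}$, which we may assume is at most $1/8$. Suppose that both bandwidth ratios are within $\epsilon$ of one, that $2\epsilon M\le x$, and that $\hat\sigma(H_k)\ge s_k/4$. Estimating the bandwidths then changes each of $T$ and $\hat\sigma$ by at most $xs_k$. Consequently,

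$$\widehat T_{n,k}\le y-4x(1+|y|)\ \Longrightarrow\ \widetilde T_{n,k}\le y\ \Longrightarrow\ \widehat T_{n,k}\le y+4x(1+|y|).$$

The standard normal probability of the interval $y\pm4x(1+|y|)$ is $\lesssim x$, uniformly in $y$. Also $P(2\epsilon M>x)\lesssim(A\epsilon/x)^2=x$. The claim now follows from (i).

(iii) We have $e^{-u|x|}=\pi^{-1}\int\cos(tx)\,u(u^2+t^2)^{-1}dt$. For $i\le2$ and $u\in[1/2,2]$,

$$|\partial_u^i\{u/(u^2+t^2)\}|\lesssim(1+t^2)^{-1}.$$

Let $G_{t,t'}$ be $H_k$ built from $\cos(t\,\cdot)$ and $\cos(t'\,\cdot)$, and let $\mu$ be the standard Cauchy law. Then

$$H_k=\iint G_{t,t'}\,d\mu\,d\mu,\qquad H_k^{ij}(u,v)=\iint w(t,t')G_{t,t'}\,d\mu\,d\mu,\qquad|w|\le C .$$

The $G_{t,t'}$ are positive semidefinite, so their pairwise inner products are nonnegative. Expanding the squared norms gives $\|H_k^{ij}(u,v)\|_2\le C\|H_k\|_2$. ∎

### S5. Proof of Theorem 4

The kernels are translation invariant, so we take $EX=0$ and $EY=0$. Put $\omega=\alpha/\gamma_X$ and $\epsilon_X^2=\gamma_1p/\gamma_X^2\le C_0$, and define $\epsilon_Y$ similarly. Then $E\omega\omega^\top=\epsilon_X^2I_p/p$. Since $\gamma_1p\ge1$, we also have $E\|\omega\|^{2j}\lesssim\epsilon_X^{2j}$ for $j\le4$. By Bochner's theorem, $f(x)=\int\cos(tx)\,\mu(dt)$, where $0<\int t^2d\mu=|f''(0)|<\infty$.

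For a centered, vector-valued Lipschitz function $F$, apply (C1) to its coordinates and to $\|F\|^2$. This gives

$$E\|F(X)\|^r\lesssim E\|\nabla F(X)\|_F^r,\qquad r=2,4. \tag{S.8}$$

**Lemma 6.** *We have*

$$\|U\|_{\rm op}\lesssim\frac{\epsilon_X^2}p,\quad\|U\|_2\asymp\|U\|_4\asymp\frac{\epsilon_X^2}{\sqrt p},\quad E\Big(\big[E\{d_K^\alpha(X,X)^2\mid\alpha\}\big]^2\Big)\lesssim\epsilon_X^8,\quad E\|d_K^\alpha\|_{\rm op}\gtrsim\epsilon_X^2 .$$

*Proof.* Regard $\Psi(x)=(\cos t\omega^\top x,\sin t\omega^\top x)$ as an element of $L^2(\mu\otimes P_\omega;\mathbb R^2)$. Then $\|U\|_{\rm op}=\sup_{\|v\|=1}\operatorname{var}\langle\Psi(X),v\rangle$. The partial derivatives of $\Psi$ are orthogonal, with squared norm $|f''(0)|\epsilon_X^2/p$. Bessel's inequality and (C1) give the first bound.

The matrix $\nabla_x\nabla_{x'}U=-E[f''\{\omega^\top(x-x')\}\omega\omega^\top]$ has operator norm $\lesssim\epsilon_X^2/p$. Applying (S.8) in $x$ and then in $x'$ gives $\|U\|_4\lesssim\epsilon_X^2/\sqrt p$. Next, $d_K^\alpha(x,x)\le|f''(0)|E_X\{\omega^\top(x-X)\}^2$, and (S.8) gives the third bound.

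For the lower bounds, let $M_\omega=E\{X_1X_2^\top d_K^\alpha(X_1,X_2)\mid\alpha\}$, a positive semidefinite matrix. Since $\operatorname{cov}X\preceq C_0I_p$,

$$\|M_\omega\|_{\rm op}\le C_0\|d_K^\alpha\|_{\rm op},\qquad\|EM_\omega\|_F\le C_0\|U\|_2 .$$

Moreover, $\omega^\top M_\omega\omega\ge\int[E_X\{\omega^\top X\sin(t\omega^\top X)\}]^2d\mu$. By the Cauchy–Schwarz inequality,

$$E\|M_\omega\|_{\rm op}\ge\epsilon_X^{-2}\int\big[E\{\omega^\top X\sin(t\omega^\top X)\}\big]^2\mu(dt).$$

Given $X$ and the support $\mathcal S$ of $\alpha$, the variable $\omega^\top X$ is exactly $N(0,Q)$, with $Q=\gamma_X^{-2}\|X_{\mathcal S}\|^2$. The inner expectation therefore equals $tE(Qe^{-t^2Q/2})$. By (C1) and (S.8), $EQ\asymp\epsilon_X^2$ and $EQ^2\lesssim\epsilon_X^4$. Jensen's inequality under the size-biased law of $Q$ gives

$$E(Qe^{-t^2Q/2})\ge EQ\,\exp\{-t^2EQ^2/(2EQ)\}\gtrsim\epsilon_X^2e^{-Ct^2}.$$

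Thus $E\|M_\omega\|_{\rm op}\gtrsim\epsilon_X^2$. Both lower bounds follow, because $\sqrt p\,\|EM_\omega\|_F\ge\operatorname{tr}EM_\omega\ge E\|M_\omega\|_{\rm op}$. ∎

**Part (i) and the upper bound in (ii).** All the quantities of Section 2 factor over $X$ and $Y$. Lemma 6 therefore gives

$$\tau\asymp b\asymp\epsilon_X^2\epsilon_Y^2,\qquad\sigma_1\asymp\|H\|_4\asymp\frac\tau{\sqrt{pq}},\qquad\rho\le\|H\|_{\rm op}\sigma_1\lesssim\frac{\sigma_1^2}{\sqrt{pq}},\qquad s_k^2\asymp\frac{\tau^2}m .$$

Hence $\delta^*\lesssim m^{-1/2}+n^{-1/2}$, and Theorems 1 and 3 apply.

**The lower bound in (ii).** Let $J\in\mathcal J$ be positive semidefinite with $\|J\|_2\le1/4$, and put $B=1\vee\|J\|_4$. We first show that

$$E\sin W(J)\le-c\operatorname{tr}J^3+CB^3n^{-1/2}. \tag{S.9}$$

Let $J^{\circ j}$ be the $j$th operator power. For $j\ge2$,

$$|J^{\circ j}(z,z')|\le\|J\|_{\rm op}^{j-2}\|J(z,\cdot)\|_2\|J(z',\cdot)\|_2 .$$

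Thus $\|J^{\circ j}\|_4\lesssim4^{-j}B^2$ and $\|J^{\circ j}\|_2\le4^{-j}$ for all $j\ge1$.

For $0\le t\le1$, put $\psi(t)=Ee^{\mathrm itW(J)}$ and $a_j=E\{W(J^{\circ j})e^{\mathrm itW(J)}\}$. By (S.2), Taylor's formula and Lemma 2,

$$a_j=\mathrm it\,\psi(t)\operatorname{tr}J^{j+1}+\sqrt2\,\mathrm it\,a_{j+1}+O(4^{-j}B^3n^{-1/2}).$$

Iterating, and using $\psi'=\mathrm ia_1$, we get $\psi'=\ell'\psi+O(B^3n^{-1/2})$, where $\ell(t)=\sum_{j\ge2}(\sqrt2\,\mathrm it)^j\operatorname{tr}J^j/(2j)$. Hence $\psi(1)=e^{\ell(1)}+O(B^3n^{-1/2})$. Now $|\ell(1)|\le1$. In terms of the eigenvalues $x_l$ of $J$,

$$\operatorname{Im}\ell(1)=-\tfrac12\sum_l\big(\sqrt2x_l-\arctan\sqrt2x_l\big)\le-c\operatorname{tr}J^3 .$$

This proves (S.9).

Apply (S.9) to $J=H_k/(Ms_k)$ on the event $\mathcal A=\{\sigma_*\le Ms_k/4\}$, where $M\ge8$. By Lemma 5, $EB^3\lesssim1$ and $\operatorname{var}(\sigma_*^2)\lesssim s_k^4m^{-1/2}$. Hence $P(\mathcal A^c)\lesssim M^{-4}m^{-1/2}$, and $E(\sigma_*^21_{\mathcal A})\ge s_k^2/2$ for large $M$.

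We have $\sigma_*^4\le\operatorname{tr}H_k\operatorname{tr}H_k^3$ and $E\operatorname{tr}H_k\le b$. The Cauchy–Schwarz inequality then gives $E(1_{\mathcal A}\operatorname{tr}H_k^3)\ge s_k^4/(4b)\gtrsim s_k^3m^{-1/2}$. Therefore

$$E\sin\frac{W(H_k)}{Ms_k}\le-(cM^{-3}-CM^{-4})m^{-1/2}+Cn^{-1/2}.$$

Fix a large $M$, note that $E\sin(Z/M)=0$, and use (S.1) to replace $W$ by $T$.

**The upper bound in (iii).** By Theorem 2, it suffices to show that $\zeta\lesssim1/p+1/q$. Let $\partial_it_1$ be the derivative of $t_1$ with respect to $\omega^\top X_i$, that is,

$$\partial_it_1=(N-n)^{-1/2}\sum_{j\ne i}\sum_{e'}\Pi_{\{i,j\},e'}\,f'\{\omega^\top(X_i-X_j)\}\,d_L^\beta(Y_{e'}).$$

Since $\sum_{j\ne i}\Pi_{\{i,j\},e'}=0$, we may center the factor $f'$ in $X_j$. The coefficients have squared norm $\lesssim1/n$, and $|f'(x)|\lesssim|x|$. The martingale argument of Lemma 1, applied given $X_i$ and the projections, yields $\|\partial_it_1\|_4\lesssim n^{-1/2}\epsilon_X\epsilon_Y^2$.

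Now $\nabla_{X_i}E^*t_1^2=2E^*(t_1\,\partial_it_1\,\omega)$. By Bessel's inequality,

$$\sum_iE\|\nabla_{X_i}E^*t_1^2\|^2\le\frac{4\epsilon_X^2}p\sum_i\|t_1\|_4^2\|\partial_it_1\|_4^2\lesssim\frac{\tau^4}p .$$

The corresponding sum for $Y$ is $\lesssim\tau^4/q$. The Poincaré inequality holds for the whole sample with the same constant $C_0$, so $\tau^4\zeta=\operatorname{var}(E^*t_1^2)\lesssim\tau^4(1/p+1/q)$.

**The lower bound in (iii).** We first show that $Et_1^3\gtrsim\tau^3$ for all $n\ge4$. On triples of pairs, let $\Theta$ be the indicator that they form a triangle, and $\Xi$ the indicator that they coincide. Given $\alpha$, the third-moment tensor of $(d_K^\alpha(X_e))_e$ is

$$\operatorname{tr}(d_K^\alpha)^3\,\Theta+E\{d_K^\alpha(X_1,X_2)^3\mid\alpha\}\,\Xi .$$

Both coefficients are nonnegative. The conditional third moment of $t_1$ is $(N-n)^{-3/2}$ times the inner product, through $\Pi^{\otimes3}$, of this tensor and its analogue for $Y$.

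Clearly $\langle\Pi^{\otimes3}\Xi,\Xi\rangle\ge0$. Also $\langle\Pi^{\otimes3}\Xi,\Theta\rangle=N\operatorname{tr}P^3$, where $P$ is the $n\times n$ matrix with zero diagonal and $P_{ij}=\Pi_{\{1,2\},\{i,j\}}$. The eigenvalues of $P$ include $0$, $-P_{12}$, and $-P_{34}$ with multiplicity $n-3$. Since $\operatorname{tr}P=0$, the remaining one is the sum of their absolute values. Thus $\operatorname{tr}P^3>0$, and in particular $\Pi^{\otimes3}\Theta\ne0$.

Next, $\sum_{e_2,e_3}\Theta_{ee_2e_3}\Theta_{e'e_2e_3}=2(n-2)1\{e=e'\}$. The projection $I-\Pi$ has rank $n$, and $I-\Pi^{\otimes3}$ is dominated by the sum of three copies of $I-\Pi$, one acting on each factor. Hence

$$\|\Pi^{\otimes3}\Theta\|^2\ge2(n-2)(N-3n).$$

Together with $\Pi^{\otimes3}\Theta\ne0$, this gives $\|\Pi^{\otimes3}\Theta\|^2\gtrsim n^3$ for all $n\ge4$. By Lemma 6, $Et_1^3\gtrsim\tau^3$.

We now use the normalization and notation of the proof of Theorem 2. Put

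$$\vartheta=\zeta+k\sigma_1^2,\quad\xi=\frac{t_1-\bar t}{ks_k},\quad\mu_j=kE^*\xi^j,\quad\phi=E^*e^{\mathrm i\xi},\quad\phi_0=e^{-u^2/(2k)}.$$

Then $E\mu_4\lesssim1/k$ and $E|\mu_3|^{4/3}\lesssim k^{-2/3}$. Taylor's formula gives $k(\phi-\phi_0)=-\mathrm i\mu_3/6+O(\mu_4)$. With $x=k|\phi-\phi_0|$,

$$|\phi^k-\phi_0^k-k\phi_0^{k-1}(\phi-\phi_0)|\lesssim x\wedge x^2\lesssim|\mu_3|^{4/3}+\mu_4 .$$

Multiplying by $e^{\mathrm ia}$ and taking imaginary parts and expectations, we obtain

$$E\sin(T_{n,k}/s_k)=E\sin(a+uZ)-\tfrac16E(\mu_3\phi_0^{k-1}\cos a)+O(k^{-2/3}).$$

By (S.7), the first term on the right is $O(\vartheta)$. Moreover,

$$|\phi_0^{k-1}\cos a-e^{-1/2}|\lesssim1\wedge(|a|+|u-1|+1/k),$$

and the right side has $L^4$ norm $\lesssim\vartheta^{1/4}+1/k$. Finally, $E\mu_3=(k^2s_k^3)^{-1}\{Et_1^3+O(\sigma_1)\}$. By Hölder's inequality,

$$E\sin(T_{n,k}/s_k)\le-ck^{-1/2}+C\big(\vartheta+k^{-1/2}\vartheta^{1/4}+k^{-2/3}\big).$$

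In the stated range, $k$ is large and $\vartheta$ is at most a small multiple of $k^{-1/2}$. This proves the lower bound.

**Part (iv).** Let $\gamma_X$ be a population median of $R=\|X_1-X_2\|$, and choose $\gamma_Y$ likewise. Since $\operatorname{var}R\le2C_0$ and $ER^2\ge2p/C_0$, we have $\gamma_X^2\ge p/C_0$ for large $p$. Thus (C2) holds for these bandwidths.

We next verify (B). For $i\le2$, the function $f_i(x)=\partial_u^if(ux)$ satisfies $|f_i''(x)|\lesssim1+x^2$. Let $d_i^\alpha$ be the double-centered kernel built from $f_i$. Apply (C1) in each argument, and let $\omega'$ be an independent copy of $\omega$. Using (S.8) for the moments of $\omega^\top(X_1-X_2)$, we get

$$E\|d_i^\alpha\|_2^2\lesssim E\{\|\omega\|^4(1+\|\omega\|^4)\}\lesssim\epsilon_X^4,$$

$$\|Ed_i^\alpha\|_2^2\lesssim E\{(1+\|\omega\|^2)(1+\|\omega'\|^2)(\omega^\top\omega')^2\}\lesssim\epsilon_X^4/p .$$

The last step holds because $E\{(1+\|\omega\|^2)\omega\omega^\top\}$ is a multiple of $I_p$. Hence $E\|H_k^{ij}(u,v)\|_2^2\lesssim\tau^2\{(pq)^{-1}+k^{-1}\}\lesssim s_k^2$, so $A\lesssim1$.

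It remains to control the sample median. For $0<x\le1$, let $\pi_x=P(R\ge\gamma_X+x)$. Apply (C1) to a smooth function of $R$ that rises from 0 to 1 on $(\gamma_X,\gamma_X+x)$. This gives $\pi_x/2\le Cx^{-2}(1/2-\pi_x)$, so $1/2-\pi_x\gtrsim x^2$. Hoeffding's inequality for U-statistics yields

$$P(\hat\gamma_X>\gamma_X+x)\le\exp\{-2\lfloor n/2\rfloor(1/2-\pi_x)^2\}\le e^{-cnx^4}.$$

The lower tail and $\hat\gamma_Y$ are handled in the same way. The claim is trivial for bounded $n$. Otherwise, take $x=C(n^{-1}\log n)^{1/4}$ and apply Theorem 3(ii) with $\epsilon=Cx(p\wedge q)^{-1/2}$. ∎
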